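\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{\textbf{Globally optimal mixed precision accumulation for neural network inference via an exact forward error formula}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which inner products of a neural network should be accumulated in which precision in order to minimize the mean square error of its final output. The weights, activation functions, depth, and input distribution are arbitrary, and the network is never linearized. The analysis is a smoothed one: the digits of the biases that lie below the lowest precision are taken to be random. We give an inference algorithm whose forward error has an exact formula, even under adversarial rounding errors. At the price of a few guard bits and recomputations, it is within half a bit of the best accuracy that any method can guarantee with the same precisions. The formula shows that the error is a submodular function of the precisions. Consequently, there are condition numbers whose thresholding yields the whole optimal cost--accuracy tradeoff, for both static and input-dependent precision choices. We learn an optimal choice, up to an additive error $\delta\Gamma$ where $\Gamma$ measures the first order error of low precision inference, with $O(\delta^{-3})$ backpropagation passes regardless of the size of the network. The smoothing cannot be reduced: if one more digit of each bias is fixed, the problem becomes NP-hard to approximate.
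\end{abstract}

\section{Introduction}

The cost of neural network inference is dominated by inner products, and these need not all be accumulated in the same precision. El Arar, Filip, Mary, and Riccietti~\cite{efmr} turned this observation into an algorithm. They bound the componentwise forward error in terms of condition numbers, evaluate each layer in low precision, and recompute the components whose estimated condition number exceeds a tolerance. Their criterion discards the effect of the later layers, and they leave open the problem of learning a static precision configuration from data. Budzinskiy et al.~\cite{lamp} solve a first order selection problem for the nonlinearity that immediately follows a matrix product. They point out the difficulty of doing so for the whole remainder of the network.

The choice of precisions has been studied more widely for quantization and for general programs. Most methods add up sensitivities measured one unit at a time~\cite{adapt,hawq,higgs}, which is justified when the errors propagate linearly. Others search among configurations without a guarantee of global optimality~\cite{precimonious}. Two recent works account for interactions by postulating their form. Li et al.~\cite{scalebits} assume that extra bits have diminishing returns, which leads to an NP-hard submodular maximization problem. Hill~\cite{hill} observes instead that errors saturate, so that isolated sensitivities can overestimate their effect several times over. He fits a coverage model with one parameter per unit by means of a path integral of gradients. This is the work closest to ours. To our knowledge, no efficient method has been proved to find an optimal configuration for a general nonlinear network.

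We address this problem directly: \textit{among all the ways of assigning precisions to inner products, which one gives the smallest error in the final output for a given cost?} For a worst-case network the problem is intractable. We show that it becomes convex under one assumption in the spirit of smoothed analysis~\cite{st}: the biases are perturbed at random by about the size of one low precision accumulation error.

Our first contribution is an exact error analysis. We round each inner product to a randomly shifted grid, and recompute it only when the rounding is ambiguous. The computed output is then exactly that of the network in which some trailing digits of the biases have been drawn afresh. This gives a formula for the mean square error (Theorem~\ref{thm.formula}), and no method can guarantee less than half of this error with the same precisions (Theorem~\ref{thm.lower}).

Our second contribution is the solution of the resulting optimization problem. The error is submodular for every network, and thresholding suitable condition numbers is exactly optimal (Theorem~\ref{thm.threshold}). Our main result, Theorem~\ref{thm.main}, states that $2m^3$ backpropagation passes produce a precision rule satisfying
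\[
\E\,[\text{error}+\tau\cdot\text{cost}]\;\le\;\min_{\text{all rules}}\,[\text{error}+\tau\cdot\text{cost}]+4\Gamma/m .
\]
Here $\Gamma$, defined in \eqref{eq.Gamma}, is a first order estimate of the error of uniform low precision. The width, the depth, and the number of precisions do not otherwise appear.

Several ingredients are classical. The rounding combines subtractive dither~\cite{schuchman} with Ziv's recomputation strategy~\cite{ziv}, and randomizing trailing digits is the principle of Monte Carlo arithmetic~\cite{parker}. Resampling identities underlie the theory of Sobol' indices~\cite{sobol}, and the factor two lost by sampling from a posterior is well known~\cite{bm}. We also use parametric submodular minimization~\cite{topkis,fujishige}, the Lov\'asz and multilinear extensions~\cite{lovasz,owen}, and adaptive step sizes~\cite{dhs}. What is new is the exact reduction of precision selection to submodular minimization, and a gradient estimator that makes the number of passes independent of the dimension. By comparison, the general algorithm of~\cite{als} uses a number of exact function values nearly linear in the dimension.

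Section~\ref{sec.analysis} contains the error analysis and section~\ref{sec.algo} the choice of precisions. Section~\ref{sec.sharp} examines the sharpness of the results, and section~\ref{sec.concl} their limitations.

\section{Exact forward error analysis}\label{sec.analysis}

\subsection{Setting, notations, and models}

We number the neurons, or \emph{units}, from $1$ to $N$ in the order of evaluation. For an input $x$, drawn from an arbitrary distribution, the network computes
\[
v_i=a_i(x,v_1,\dots,v_{i-1})+b_i\quad(i=1,\dots,N),\qquad y=\psi(v_1,\dots,v_N).
\]
The maps $a_i$ and $\psi$ are only assumed to be measurable, and $y$ may be a vector. In a multilayer perceptron, $a_i=w_i^Th$, where $h$ is obtained by applying the activation function $\phi$ to the previous layer.

\begin{model}\label{mod.arith}
Given the arguments of $a_i$, a bias $\widetilde b$, and a tolerance $\eta>0$, the arithmetic returns $a_i+\widetilde b$ with an absolute error of at most $\eta$. The errors are otherwise arbitrary, except that those made at unit $i$ do not depend on the random numbers $U_i,\dots,U_N$ of Algorithm~\ref{alg.infer}.
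\end{model}

This covers the model of~\cite{efmr}, in which relative errors $\varepsilon^W$ in the weights and $\varepsilon^\phi$ in the activations give $\eta=(\varepsilon^W+\varepsilon^\phi+\varepsilon^W\varepsilon^\phi)|w_i|^T|h|$, the bias being part of the inner product. Halving $\eta$ costs one bit. We treat $\psi$ and the few additional scalar operations per unit as exact.

\begin{model}\label{mod.digits}
The biases are $b_i=\overline b_i+s_i\zeta_i$, where $\overline b_i\in\mathbb R$ and $s_i>0$ are arbitrary. The $\zeta_i$ are uniform on $[0,1)$, and independent of each other and of $x$.
\end{model}

The number $s_i$ is the resolution of the lowest precision for unit $i$. More generally, \emph{level} $l\in\{0,\dots,K\}$ has resolution $2^{-l}s_i$. A \emph{configuration} $z$ assigns a level $z_i$ to each unit. We write $F(x,\zeta)$ for the exact output and assume that $\E\|F\|^2<\infty$, in the Euclidean norm. The pair $(i,l)$, $l\ge1$, denotes the position of the $l$th binary digit $\zeta_{i,l}$ of $\zeta_i$, and we set
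\[
\zeta_i^{(l)}=2^{-l}\lfloor 2^l\zeta_i\rfloor,\qquad S(z)=\{(i,l):1\le l\le z_i\}.
\]

To describe how configurations are chosen, fix a finite set $\J$ of \emph{classes} and measurable maps $\pi_i(x)\in\J$. A \emph{rule} is a table $k\in\{0,\dots,K\}^{\J}$, and on input $x$ it selects the configuration $z_i=k_{\pi_i(x)}$. Taking $\pi_i(x)=i$ gives all static configurations. Putting a tile or a layer in one class forces its units to share a level. For input-dependent rules, one can append to $x$ the results of a preliminary pass at level $0$, which does not read $\zeta$. The class $\pi_i(x)$ can then record $i$ together with the order of magnitude of the condition number estimated as in~\cite{efmr}.

The cost of a rule is $C(k)=\sum_{j\in\J}c_j(k_j)$, where $c_j(l)$ is the average cost of running the units of class $j$ at level $l$. We only assume that the $c_j$ are known and nondecreasing. A level missing from the hardware can be charged the cost of the next available one.

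\subsection{Preliminaries}

Algorithm~\ref{alg.infer} rounds each bias down, and then rounds the inner product up to a randomly shifted grid. It uses an integer number $g\ge1$ of guard bits.

\begin{algorithm}[htbp]
\caption{Mixed precision inference with configuration $z$}\label{alg.infer}
\begin{algorithmic}[1]
\For{$i=1,\dots,N$}
\State Set $\Delta_i=2^{-z_i}s_i$ and $\widetilde b_i=\overline b_i+s_i\zeta_i^{(z_i)}$. Draw $U_i$ uniformly in $[0,1)$.
\For{$r=1,2,\dots$}
\State Evaluate $\widetilde v_i=a_i(x,\widehat v_1,\dots,\widehat v_{i-1})+\widetilde b_i$ with tolerance $2^{-gr}\Delta_i/2$.
\State Let $I$ be the resulting closed interval of length $2^{-gr}\Delta_i$ containing $\widetilde v_i$.
\State Leave this loop if $I$ contains no point of the grid $\Delta_i(\mathbb Z+U_i)$.
\EndFor
\State Let $\widehat v_i$ be the first grid point above $I$.
\EndFor
\State \Return $\widehat y=\psi(\widehat v_1,\dots,\widehat v_N)$.
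\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.resample}
Fix $x$, $\zeta$, and $z$. Under Model~\ref{mod.arith}, a given unit is evaluated more than $r$ times with probability at most $2^{-gr}$. Moreover, almost surely,
\[
\widehat y=F(x,\zeta'),\qquad \zeta'_i=\zeta_i^{(z_i)}+2^{-z_i}\xi_i,
\]
where the $\xi_i$ are independent and uniform on $[0,1)$.
\end{lemma}

\begin{proof}
The interval that the $r$th evaluation would return does not depend on $U_i$, so it meets the grid with probability $2^{-gr}$. This proves the first claim, and the inner loop ends almost surely. When it does, $\widehat v_i$ is the first grid point above $\widetilde v_i$, whatever errors were made. Hence $\widehat v_i=\widetilde v_i+\Delta_i\xi_i$ with $\xi_i=(U_i-\widetilde v_i/\Delta_i)\bmod 1$. By induction, $\widetilde v_i$ is a function of $U_1,\dots,U_{i-1}$, so $\xi_i$ is uniform conditionally on them. Finally, $\widehat v_i=a_i(x,\widehat v_1,\dots,\widehat v_{i-1})+\overline b_i+s_i\zeta_i'$, which is the exact recurrence for $\zeta'$.
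\end{proof}

Thus $\zeta'$ has the same digits as $\zeta$ in $S(z)$, and fresh digits elsewhere. To quantify the overhead, suppose that the cost of an evaluation is its number of bits and that $\nu$ bits achieve the tolerance $\Delta_i/2$. The expected cost of unit $i$ is then at most
\begin{equation}\label{eq.overhead}
\sum_{r\ge1}2^{-g(r-1)}(\nu+gr)=\frac{\nu}{1-2^{-g}}+\frac{g}{(1-2^{-g})^2}.
\end{equation}

\subsection{The analysis}

Fix $x$. For a finite set $T$ of digit positions, let $\chi_T(\zeta)=\prod_{(i,l)\in T}(-1)^{\zeta_{i,l}}$. These Walsh functions form an orthonormal basis of $L^2([0,1)^N)$, so we can write $F(x,\zeta)=\sum_TF_T(x)\chi_T(\zeta)$.

The expectation of $\chi_T(\zeta)\chi_{T'}(\zeta')$ equals $1$ if $T=T'\subseteq S(z)$. In every other case it vanishes, because some independent random sign occurs exactly once in the product. Therefore
\begin{equation}\label{eq.corr}
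\E\big[F(x,\zeta)^TF(x,\zeta')\big]=\sum_{T\subseteq S(z)}\|F_T(x)\|^2 .
\end{equation}
Both $\zeta$ and $\zeta'$ are uniform, so both outputs have mean square norm $\sum_T\|F_T(x)\|^2$. Expanding $\|F(x,\zeta')-F(x,\zeta)\|^2$ and averaging over $x$ proves the following theorem.

\begin{theorem}\label{thm.formula}
Under Models~\ref{mod.arith} and~\ref{mod.digits}, the error of Algorithm~\ref{alg.infer} with the rule $k$ is
\begin{equation}\label{eq.formula}
\Err(k):=\E\|\widehat y-y\|^2=\E_x\sum_{T\not\subseteq S(z)}\mu_x(T),\qquad z_i=k_{\pi_i(x)},
\end{equation}
where the weights $\mu_x(T)=2\|F_T(x)\|^2$ are nonnegative and do not depend on $k$.
\end{theorem}

\subsection{Interpretation and lower bounds}

Formula \eqref{eq.formula} splits the error into nonnegative pieces. The piece indexed by $T$ disappears exactly when all the digits in $T$ are resolved. Sets that involve several units account for all the nonlinear interactions, including changes of activation pattern.

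We now show that $\Err(k)$ also limits every other algorithm. By a \emph{method of precision $k$} we mean any procedure, possibly randomized, that knows everything except $\zeta$ and learns about $\zeta$ only by evaluating $a_i+b_i$ with tolerance $\Delta_i/2$. It may choose the arguments, repeat evaluations, and process the results in any way. Ordinary inference is such a method.

\begin{theorem}\label{thm.lower}
Consider any method of precision $k$ under Model~\ref{mod.digits}.
\begin{enumerate}
\item[(i)] For a fixed deterministic arithmetic satisfying Model~\ref{mod.arith}, its mean square error is at least $\Err(k)/2$.
\item[(ii)] If it evaluates each unit once, and the errors are uniform on $[-\Delta_i/2,\Delta_i/2]$ and independent of each other and of $\zeta$, its mean square error is at least $\Err(k)/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$. For (i), consider the \emph{midpoint arithmetic}: at tolerance $2^{-l}s_i/2$, it replaces $\zeta_i$ by $\zeta_i^{(l)}+2^{-l-1}$ and makes no other error. The method then sees only the digits in $S(z)$. Its best possible output is the conditional expectation $\sum_{T\subseteq S(z)}F_T\chi_T$, whose error is $\sum_{T\not\subseteq S(z)}\|F_T\|^2$.

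For (ii), we may treat each component of $F$ separately. Let $h=2^{-z_i}$. The evaluation of unit $i$ reveals exactly $Y_i$, the sum of $\zeta_i$ and a uniform error on $[-h/2,h/2]$. Define positive semidefinite operators on $L^2([0,1))$ by
\[
P_if=\E[f(\zeta_i)\mid\zeta_i^{(z_i)}],\qquad Q_if=\E\big[\E[f(\zeta_i)\mid Y_i]\mid\zeta_i\big].
\]
Given $Y_i$, the variable $\zeta_i$ is uniform on an interval of length at most $h$. Two conditionally independent copies of $\zeta_i$ thus have joint density at least $(h-|s-t|)_+/h^2$, and
\[
\langle f,(I-Q_i)f\rangle\ge\frac12\int_0^1\!\!\int_0^1(f(s)-f(t))^2\,\frac{(h-|s-t|)_+}{h^2}\,ds\,dt .
\]
We keep only the pairs $s,t$ that lie in the same dyadic interval of length $h$, rescale each interval to $[0,1]$, and subtract the mean of $f$ on it. For $f$ of mean zero on $[0,1]$ and $G(s)=\int_0^sf$, Wirtinger's inequality $\int G^2\le\pi^{-2}\int f^2$ gives
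\[
\frac12\iint(f(s)-f(t))^2(1-|s-t|)=\int f(s)^2\Big(\frac12+s(1-s)\Big)-2\int G^2\ge\frac14\int f^2 .
\]
Hence $I-Q_i\succeq(I-P_i)/4$, that is, $0\preceq Q_i\preceq(3I+P_i)/4$. Tensor products preserve these inequalities. The operator $\bigotimes_i(3I+P_i)/4$ is diagonal in the Walsh basis, with eigenvalue $1$ if $T\subseteq S(z)$ and at most $3/4$ otherwise. The smallest possible error is therefore
\[
\Big\langle F,\Big(I-\bigotimes_iQ_i\Big)F\Big\rangle\ge\frac14\sum_{T\not\subseteq S(z)}F_T^2 .\qedhere
\]
\end{proof}

A factor $2$ in the mean square error is half a bit. In particular, the square of any forward error bound that is valid under Model~\ref{mod.arith} at these tolerances has mean at least $\Err(k)/2$.

\section{An algorithm for choosing the precisions}\label{sec.algo}

\subsection{Main principle}

For a tolerance $\tau\ge0$, we seek to minimize $J_\tau(k)=\Err(k)+\tau C(k)$ over the $(K+1)^{|\J|}$ rules. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum. A \emph{randomized rule} is a rule drawn independently of $x$ and $\zeta$.

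\begin{theorem}\label{thm.threshold}
Under Models~\ref{mod.arith} and~\ref{mod.digits}, the following hold for every network.
\begin{enumerate}
\item[(i)] The error is submodular: $\Err(k\vee k')+\Err(k\wedge k')\le\Err(k)+\Err(k')$.
\item[(ii)] There are numbers $\kappa_{j,1}\ge\dots\ge\kappa_{j,K}$ in $[0,\infty]$, independent of $\tau$, such that for every $\tau\ge0$ the rule $k_j(\tau)=\#\{l:\kappa_{j,l}>\tau\}$ minimizes $J_\tau$.
\item[(iii)] For every budget $C_{\max}\ge C(0)$, the smallest expected error among randomized rules of expected cost at most $C_{\max}$ is attained by a random choice between two of the rules $k(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a given $x$, the operations $\vee$ and $\wedge$ correspond to the union and intersection of the sets $S,S'$ of resolved digits. Thus (i) follows from \eqref{eq.formula} and
\[
\one[T\subseteq S]+\one[T\subseteq S']\le\one[T\subseteq S\cup S']+\one[T\subseteq S\cap S'] .
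\]

The cost satisfies (i) with equality, so $J_\tau$ is submodular and its minimizers are closed under $\wedge$. Let $k(\tau)$ be the smallest one. For $\tau<\tau'$, put $k=k(\tau)$ and $k'=k(\tau')$. Since $C(k\wedge k')\le C(k')$,
\[
J_{\tau'}(k\wedge k')-J_{\tau'}(k')\le J_\tau(k\wedge k')-J_\tau(k')\le J_\tau(k)-J_\tau(k\vee k')\le0 .
\]
Hence $k\wedge k'$ minimizes $J_{\tau'}$, and $k'\le k$. The nonincreasing function $k(\cdot)$ takes finitely many values, and its one-sided limits at $\tau$ minimize $J_\tau$ by continuity. Minimality of $k(\tau)$ then shows that $k(\cdot)$ is right continuous. This proves (ii) with $\kappa_{j,l}=\inf\{\tau\ge0:k_j(\tau)<l\}$.

For (iii), if $C(k(0))\le C_{\max}$ we take $k(0)$. Otherwise let $\tau>0$ be the smallest tolerance with $C(k(\tau))\le C_{\max}$; it exists because $C(k(\tau))=C(0)$ for large $\tau$. Some mixture of $k(\tau)$ and of the left limit $k(\tau-)$ has expected cost $C_{\max}$, and hence expected error $\min J_\tau-\tau C_{\max}$. This quantity is a lower bound for every randomized rule within the budget.
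\end{proof}

Thresholding condition numbers, as proposed in~\cite{efmr}, is therefore optimal provided that the right ones are used. To see how they compare, take static rules with $K=1$, and write $\partial_iF$ for $\partial F/\partial\zeta_i$. If $F$ is affine in $\zeta$, then $\kappa_{i,1}=\frac18\E\|\partial_iF\|^2/(c_i(1)-c_i(0))$. Here $\partial_iF=s_i\phi'(v_i)\,\partial y/\partial h_i$ with $h_i=\phi(v_i)$. When $s_i$ is proportional to $|w_i|^T|h|$, the norm of this derivative is proportional to the condition number of~\cite{efmr} times $\|h_i\,\partial y/\partial h_i\|$. For nonlinear $F$, however, $\kappa_{i,1}$ also depends on which other units deserve high precision.

\subsection{From a theoretical to a computable criterion: the gain of one bit}

There are too many weights $\mu_x(T)$ to estimate them individually. We show instead that two gradients estimate the exact gain of an extra bit for all units at once.

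From now on the output is scalar. This loses no generality: appending a vector $\sigma$ of independent random signs to $x$ and replacing $F$ by $\sigma^TF$ leaves $\Err$ unchanged. We assume that $F(x,\cdot)$ is Lipschitz and that
\begin{equation}\label{eq.Gamma}
\Gamma=\sum_{j\in\J}\Gamma_j<\infty,\qquad \Gamma_j=(\E\,G_j^2)^{1/2},\qquad G_j=\sum_{i:\,\pi_i(x)=j}(\partial_iF)^2 .
\end{equation}
First order analysis predicts $\Err(0)\approx\frac16\sum_j\E\,G_j$, so $\Gamma/6$ is this prediction with means replaced by root mean squares. With Lipschitz componentwise activations such as ReLU, one backpropagation pass gives all the $\partial_iF$ almost surely, since every $v_i$ has a density.

Fix $x$ and $z$. Let $\gamma_{i,l}(z)$ be the decrease of the error when unit $i$ goes from level $l-1$ to level $l$, the other units keeping their levels in $z$. By \eqref{eq.formula}, it is the total weight of the sets $T$ that contain $(i,l)$, contain no $(i,l')$ with $l'>l$, and whose digits from other units all lie in $S(z)$. It does not depend on $z_i$.

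\begin{lemma}\label{lem.gain}
Let $\lambda_l(t)$ be the distance from $t$ to $2^{1-l}\mathbb Z$. For $l>z_i$ and $\zeta'$ as in Lemma~\ref{lem.resample},
\[
\gamma_{i,l}(z)=\E\big[\omega_{i,l}\,\partial_iF(x,\zeta)\,\partial_iF(x,\zeta')\big],
\]
where $\omega_{i,l}=2^{l-z_i}\lambda_l(\zeta_i)\lambda_l(\zeta'_i)$ if $\zeta_i$ and $\zeta_i'$ share their first $l-1$ digits, and $\omega_{i,l}=0$ otherwise. Moreover, $0\le\omega_{i,l}\le2^{-l}$.
\end{lemma}

\begin{proof}
Condition on all the coordinates of $\zeta$ and $\zeta'$ except the $i$th, so that the two outputs become functions $f_1(\zeta_i)$ and $f_2(\zeta'_i)$. At level $l-1$, these two arguments are independent and uniform in a common random dyadic interval of length $2^{1-l}$. Let $M$ denote the mean over this interval. The slope $\lambda_l'$ equals $1$ on its left half and $-1$ on its right half.

The conditional mean of $f_1f_2$ is $M(f_1)M(f_2)$ at level $l-1$. At level $l$, the two arguments lie in the same half, and this mean increases by
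\[
M(f_1\lambda_l')\,M(f_2\lambda_l')=M(f_1'\lambda_l)\,M(f_2'\lambda_l).
\]
The equality is an integration by parts, $\lambda_l$ being zero at both endpoints. By \eqref{eq.corr}, $\gamma_{i,l}(z)$ is thus twice the expectation of $\lambda_l(\zeta_i)\lambda_l(\zeta_i')f_1'(\zeta_i)f_2'(\zeta_i')$ at level $l-1$. The law of $(\zeta_i,\zeta_i')$ at level $l-1$ is its law at level $z_i$ conditioned on sharing $l-1$ digits, an event of probability $2^{z_i-l+1}$. This gives the formula, and the bound follows from $\lambda_l\le2^{-l}$.
\end{proof}

\begin{lemma}\label{lem.energy}
We have $\Err(0)\le\E_x\sum_T|T|\,\mu_x(T)\le\Gamma/3$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq.formula}. By Parseval's identity, $\sum_{T\ni(i,l)}\mu_x(T)$ is half the mean square change of $F$ when digit $(i,l)$ is flipped. The flip moves $\zeta_i$ by $2^{-l}$ within a dyadic interval of length $2^{1-l}$. By the Cauchy--Schwarz inequality, the squared change is at most $2\cdot4^{-l}$ times the mean of $(\partial_iF)^2$ on that interval. Summing over $l$ and $i$ gives the bound $\frac13\sum_j\E\,G_j\le\Gamma/3$.
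\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg.learn} maintains a probability $p_{j,l}$ that class $j$ has level at least $l$. The vector $p$ belongs to the polytope
\[
\mathcal P=\{p:1\ge p_{j,1}\ge\dots\ge p_{j,K}\ge0\text{ for all }j\in\J\}.
\]
We write $c'_{j,l}=c_j(l)-c_j(l-1)\ge0$. The algorithm runs offline, with exact gradients, and draws its own trailing digits. The update in line~\ref{line.update} splits into one problem in $K$ variables per class.

\begin{algorithm}[htbp]
\caption{Learning a precision rule, given $\tau\ge0$ and an integer $m\ge1$}\label{alg.learn}
\begin{algorithmic}[1]
\State Set $R=m^3$, $p^1=0$, and $D^0=0$.
\For{$n=1,\dots,R$}
\State Give each pair $(j,l)$ the \emph{band} $\beta_{j,l}=\min(\lfloor mp^n_{j,l}\rfloor,m-1)$.
\State Draw $x$ and $\zeta$. Draw $r$ uniformly in $\{0,\dots,m-1\}$ and $\sqrt t$ uniformly in $(0,1]$.
\State Mark each unit independently with probability $t$.
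\State Set $z_i=\#\{l:\beta_{\pi_i(x),l}>r\}$ if $i$ is marked, and $z_i=\#\{l:\beta_{\pi_i(x),l}\ge r\}$ otherwise.
\State Obtain $\zeta'$ from $\zeta$ by redrawing the digits outside $S(z)$.
\State Backpropagate at $\zeta$ and at $\zeta'$, and set
\[
\widehat\gamma^n_{j,l}=\frac{2m}{\sqrt t}\,\one[\beta_{j,l}=r]\sum_{i\text{ marked},\ \pi_i(x)=j}\omega_{i,l}\,\partial_iF(x,\zeta)\,\partial_iF(x,\zeta').
\]
\State Set $D^n_{j,l}=\big((D^{n-1}_{j,l})^2+(\widehat\gamma^n_{j,l})^2\big)^{1/2}$.
\State\label{line.update} Let $p^{n+1}$ minimize $\langle\tau c'-\widehat\gamma^n,q\rangle+\frac12\sum_{j,l}D^n_{j,l}(q_{j,l}-p^n_{j,l})^2$ over $q\in\mathcal P$.
\EndFor
\State Set $\overline p=(p^1+\dots+p^R)/R$ and draw $\theta$ uniformly in $[0,1)$.
\State \Return the rule $\widehat k_j=\#\{l:\overline p_{j,l}>\theta\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.main}
Under Models~\ref{mod.arith} and~\ref{mod.digits}, let $F(x,\cdot)$ be Lipschitz with $\Gamma<\infty$. Then Algorithm~\ref{alg.learn} uses $m^3$ inputs and $2m^3$ backpropagation passes, and its output satisfies
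\[
\E\,J_\tau(\widehat k)\le\min_kJ_\tau(k)+\frac{4\Gamma}{m}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a convex extension.} For $q\in\mathcal P$, let $\overline J(q)$ be the mean of $J_\tau$ over the rules $k_j=\#\{l:q_{j,l}>\theta\}$, with $\theta$ uniform in $[0,1)$. By \eqref{eq.formula},
\[
\overline J(q)=J_\tau(0)+\tau\langle c',q\rangle-B(q),\qquad B(q)=\E_x\sum_T\mu_x(T)\min_{(i,l)\in T}q_{\pi_i(x),l}.
\]
Throughout this proof, $T$ ranges over the nonempty sets of positions with $l\le K$. The function $B$ is concave, so $\overline J$ is convex. Every rule corresponds to a point of $\mathcal P$ with entries in $\{0,1\}$, at which $\overline J$ equals $J_\tau$.

\emph{Step 2: the mean of the estimator.} Condition on the past, and write $p=p^n$. Give position $(i,l)$ the band $\beta_{\pi_i(x),l}$, and give each unit an independent uniform time in $[0,1]$. Order the positions by decreasing band, then by decreasing time, then by increasing $l$. Charge the weight $\mu_x(T)$ to the pair $(\pi_i(x),l)$, where $(i,l)$ is the last position of $T$ in this order. Let $\overline\gamma_{j,l}$ be the expected total charge of $(j,l)$.

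The last position of $T$ has the lowest band in $T$, so its value under $p$ is within $1/m$ of the minimum over $T$. Under any $q\in\mathcal P$, its value is at least the minimum. Hence $\langle\overline\gamma,p\rangle\le B(p)+\Err(0)/m$ and $\langle\overline\gamma,q\rangle\ge B(q)$, which gives
\begin{equation}\label{eq.subgrad}
\overline J(p)-\overline J(q)\le\langle\tau c'-\overline\gamma,\,p-q\rangle+\Err(0)/m .
\end{equation}

We claim that $\E\widehat\gamma^n=\overline\gamma$. Fix $x$ and a position $(i,l)$ of band $r$, and suppose that unit $i$ has time $t$. Call another unit marked if its time is less than $t$; this happens independently with probability $t$. The positions of the other units that precede $(i,l)$ are then exactly those in $S(z)$, for $z$ as in the algorithm. Since $p\in\mathcal P$, the positions of unit $i$ that precede it are those with $l'<l$. The charge made through $(i,l)$ is therefore $\gamma_{i,l}(z)$, averaged over the marks and over a uniform $t$.

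In the algorithm, the band of $(i,l)$ is drawn with probability $1/m$, the variable $t$ has density $1/(2\sqrt t)$, and unit $i$ is marked with probability $t$. The product of these three factors cancels the weight $2m/\sqrt t$. When the band is drawn and $i$ is marked we have $l>z_i$, so Lemma~\ref{lem.gain} applies and proves the claim.

\emph{Step 3: its second moment.} Let $H(\zeta)$ be the sum of $(\partial_iF(x,\zeta))^2$ over the marked units of class $j$. Since $\omega_{i,l}\le2^{-l}$,
\[
|\widehat\gamma^n_{j,l}|\le m2^{-l}t^{-1/2}\,\one[\beta_{j,l}=r]\,\big(H(\zeta)+H(\zeta')\big).
\]
Each of $\zeta$ and $\zeta'$, taken separately, is uniform and independent of $x$, $r$, $t$, and the marks. From $H^2\le G_jH$ we obtain $\E[H^2\mid r,t]\le t\,\Gamma_j^2$ for both. Thus
\begin{equation}\label{eq.moment}
\E(\widehat\gamma^n_{j,l})^2\le4m\,4^{-l}\,\Gamma_j^2,\qquad\text{and so}\qquad\sum_{j,l}\E D^R_{j,l}\le2\sqrt{mR}\,\Gamma .
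\end{equation}

\emph{Step 4: summation over the iterations.} We follow~\cite{dhs}, and write $e$ for a pair $(j,l)$. The optimality condition in line~\ref{line.update} gives, for all $q\in\mathcal P$,
\[
\langle\tau c'-\widehat\gamma^n,p^{n+1}-q\rangle\le\sum_e\frac{D^n_e}2\Big[(q_e-p_e^n)^2-(q_e-p_e^{n+1})^2-(p_e^{n+1}-p_e^n)^2\Big].
\]
Since $(\widehat\gamma^n_e)^2\le2D_e^n(D_e^n-D_e^{n-1})$, we also have
\[
\widehat\gamma_e^n(p_e^{n+1}-p_e^n)\le D_e^n-D_e^{n-1}+\frac{D_e^n}2(p_e^{n+1}-p_e^n)^2 .
\]
We add these inequalities and sum over $n$. As $D^n_e$ is nondecreasing in $n$ and $|q_e-p^n_e|\le1$, summation by parts yields
\[
\sum_{n=1}^R\Big(\tau\langle c',p^{n+1}-q\rangle-\langle\widehat\gamma^n,p^n-q\rangle\Big)\le\frac32\sum_eD_e^R .
\]
Because $p^1=0$ and $c'\ge0$, replacing $p^{n+1}$ by $p^n$ does not increase the left-hand side. Taking expectations and using \eqref{eq.subgrad}, \eqref{eq.moment}, the convexity of $\overline J$, and Lemma~\ref{lem.energy}, we conclude that
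\[
\E\,J_\tau(\widehat k)-\overline J(q)=\E\,\overline J(\overline p)-\overline J(q)\le3\Gamma\sqrt{\frac mR}+\frac{\Err(0)}m\le\frac{4\Gamma}m .
\]
It remains to take for $q$ an optimal rule.
\end{proof}

Combining this with the lower bound compares the whole procedure with its competitors.

\begin{corollary}
Let $k$ be any randomized rule with $\E\,C(k)\le\E\,C(\widehat k)$. If a method of precision $k$ has mean square error at most $\varepsilon$ for every arithmetic satisfying Model~\ref{mod.arith}, then Algorithm~\ref{alg.infer} with the rule $\widehat k$ has mean square error at most $2\varepsilon+4\Gamma/m$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm.main} and the inequality between the costs give $\E\,\Err(\widehat k)\le\E\,\Err(k)+4\Gamma/m$. Theorem~\ref{thm.lower}(i) gives $\E\,\Err(k)\le2\varepsilon$.
\end{proof}

\begin{remark}
For high accuracy targets, one can restrict all levels to be at least $l_0$. Appending the first $l_0$ digits of each $\zeta_i$ to $x$ and replacing $s_i$ by $2^{-l_0}s_i$ shows that Theorem~\ref{thm.main} holds among these rules with $4^{-l_0}\Gamma$ in place of $\Gamma$.
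\end{remark}

\begin{remark}\label{rem.zeroth}
Continuity is not needed for polynomial complexity. Suppose only that $\|\widehat y-y\|\le1$; for a one-hot label scaled by $1/\sqrt2$, $\Err$ is then the probability that the label changes. Sort the pairs $(j,l)$ by decreasing $p^n_{j,l}$, with ties broken by increasing $l$, and add them one at a time to form a chain of $K|\J|+1$ rules. Let $\widehat\gamma^n$ consist of the successive decreases of a sampled squared error along this chain. By \eqref{eq.formula}, its mean satisfies \eqref{eq.subgrad} without the term $\Err(0)/m$, and $D_e^R\le\sqrt R$. After $R$ iterations, Step~4 gives an optimality gap of at most $\frac32K|\J|/\sqrt R$, using forward passes only.
\end{remark}

\section{Sharpness of the results}\label{sec.sharp}

\paragraph{Individual sensitivities are not sufficient.}
Take $v_i=\zeta_i$, and split the units into sets $A$ and $A'$ of sizes $n$ and $n^2$. With $\phi(t)=\sqrt2\cos\pi t$, let
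\[
y=\sum_{i\in A}\phi(v_i)+\sqrt2\prod_{i\in A'}\phi(v_i).
\]
Suppose that each unit is either at level $0$ or exact, as in the limit of large $K$. If $L$ is the set of units at level $0$, the error is $2|L\cap A|+4\cdot\one[L\cap A'\ne\emptyset]$. Making the $n$ units of $A$ exact thus reduces it from $2n+4$ to $4$.

However, each unit of $A'$ is twice as sensitive as each unit of $A$, whether sensitivity is measured by $\E(\partial_iF)^2$ or by the true error when that unit alone is in low precision. A criterion based on either quantity selects $A'$ first, and gains nothing until it has selected $n^2$ units. It can therefore lose a factor of order $\sqrt N$ in cost and in error simultaneously.

\paragraph{The smoothing cannot be reduced.}
Suppose that the first digit of each $\zeta_i$ is fixed to zero. The other digits may be random or fixed, so the next result also applies to a single given network. It should be contrasted with Remark~\ref{rem.zeroth}.

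\begin{theorem}\label{thm.hard}
Let $K=1$ and $\alpha>0$, and let $\zeta$ have any distribution on $[0,1/2)^N$. For networks with a continuous piecewise linear activation and output in $[0,1]$, evaluated by Algorithm~\ref{alg.infer}, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] some configuration with at most $N^\alpha$ units at level $1$ has mean square error at most $0.02$;
\item[(b)] every configuration with fewer than $N/2$ units at level $1$ has mean square error at least $0.49$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the satisfiability of a formula $\Phi$ in $n$ variables. Let $\phi$ equal $0$ up to $1/2$, equal $1$ from $1/2+1/(100N)$ on, and be linear in between. A \emph{probe} is a unit with $v_i=\zeta_i$, and it \emph{fires} if its value exceeds $1/2$. Probes never fire in the exact network or at level $1$. At level $0$, by Lemma~\ref{lem.resample}, their computed values are independent and uniform on $[0,1)$. Except with probability $0.01$, all the probe activations are thus $0$ or $1$.

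Use a group of $\lceil\log_2(100n)\rceil$ probes for each variable, and declare the variable true if one of them fires. Add further probes as padding. The output is $1$ if some probe fires and $\Phi$ is false for the declared values, and $0$ otherwise. This is a Boolean circuit whose number of gates does not depend on the padding. We realize each gate by a unit with integer weights, integer $\overline b_i$, and $s_i=1/4$. On Boolean inputs its value is at most $1/4$ or at least $1$, so it works correctly at either level. A polynomial amount of padding ensures that the groups contain at most $N^\alpha$ probes in total and that at least $N/2$ units are probes. The exact output is $0$.

If $\Phi$ has a satisfying assignment, put only the groups of its false variables at level $1$. Except with probability $0.01$, every other group fires, so the error is at most $0.02$. If $\Phi$ is unsatisfiable and fewer than $N/2$ units are at level $1$, some probe is at level $0$. It fires with probability $1/2$, so the error is at least $0.49$.
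\end{proof}

\paragraph{The benefit of feedback is bounded.}
Our rules may depend on the input and on a preliminary pass, but not on results computed in high precision. The algorithm of~\cite{efmr} does use such feedback, since each layer is tested after the previous ones have been recomputed. Consider therefore a method as in section~\ref{sec.analysis}, but allowed to choose the unit and the level of each evaluation from all earlier results. We charge each unit only for the highest level used on it, and call \emph{extra cost} the total excess over level $0$.

\begin{theorem}\label{thm.feedback}
Under the assumptions of Theorem~\ref{thm.main}, suppose that a method with feedback has mean square error $\varepsilon$ and expected extra cost $C_+$ in the midpoint arithmetic. For every integer $d\ge1$, there is a configuration depending only on $x$, of expected extra cost at most $d^69^dC_+$, for which Algorithm~\ref{alg.infer} has mean square error at most $4\varepsilon+\Gamma/d$.
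\end{theorem}

\begin{proof}
We combine an argument of Schramm and Steif~\cite{ss} with the use of hypercontractivity in Friedgut's junta theorem. We need Bonami's lemma~\cite[Chap.~9]{od}: if the Walsh expansion of $f$ only involves sets of size at most $d$, then $\E f^4\le9^d(\E f^2)^2$.

Fix $x$, and let $Q$ be the random set of digit positions revealed to the method. Put $\alpha=d^{-6}9^{-d}$ and $S=\{e:\Pr(e\in Q)>\alpha\}$. Since $\Pr((i,l)\in Q)$ is nonincreasing in $l$, we have $S=S(z)$ for some $z$. The extra cost is a sum of nonnegative increments over positions, so that of $z$ is at most $1/\alpha$ times the expected extra cost of the method.

Let $f$ be the sum of the terms $F_T\chi_T$ with $T\not\subseteq S$ and $|T|\le d$. Let $\cH$ be the information consisting of the digits $\zeta_S$ in $S$, the internal randomness of the method, and everything revealed to it. Given $\cH$, the remaining digits are independent and uniform. Write $f=f_1+\dots+f_d$, where $f_r=\sum_{|T|=r}u_T\chi_T$, the sets $T$ are now disjoint from $S$, and the coefficients $u_T$ depend on $\zeta_S$.

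Given $\cH$, the function $f_r$ of the remaining digits has constant coefficient $\E[f_r\mid\cH]$, and it retains the coefficient $u_T$ for every $T$ of size $r$ disjoint from $Q$. By Parseval's identity,
\[
\E[f_r\mid\cH]^2\le\E[f_r^2\mid\cH]-\sum_{|T|=r,\ T\cap Q=\emptyset}u_T^2 .
\]
Conditionally on $\zeta_S$, the right-hand side has mean at most $\sum_{|T|=r}u_T^2\sum_{e\in T}\rho_e$, where $\rho_e=\Pr(e\in Q\mid\zeta_S)$. For $e\notin S$ we have $\E\rho_e^2\le\alpha$. Let $f^{[e]}$ be the sum of the terms of $f$ that involve $e$, and let $\|\cdot\|$ be the $L^2$ norm. The Cauchy--Schwarz inequality and Bonami's lemma give
\[
\|\E[f\mid\cH]\|^2\le d\sum_{e\notin S}\E\big[\rho_e(f^{[e]})^2\big]\le d\sqrt\alpha\,3^d\sum_{e\notin S}\|f^{[e]}\|^2\le d^2\sqrt\alpha\,3^d\|f\|^2=\frac{\|f\|^2}d .
\]

Let $\varepsilon_x$ be the error of the method at $x$, let $V_x=\sum_{T\ne\emptyset}\mu_x(T)$, and put $Y=\E[F\mid\cH]-\E F$. Then $\|F-\E F-Y\|^2\le\varepsilon_x$ and $\|Y\|^2\le V_x/2$. Hence
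\[
\|f\|^2=\langle F-\E F-Y,f\rangle+\langle Y,\E[f\mid\cH]\rangle\le\Big(\sqrt{\varepsilon_x}+\sqrt{V_x/(2d)}\Big)\|f\| .
\]
By \eqref{eq.formula}, the error of Algorithm~\ref{alg.infer} at $x$ is at most
\[
2\|f\|^2+\sum_{|T|>d}\mu_x(T)\le4\varepsilon_x+\frac{2V_x}d+\frac1d\sum_T|T|\,\mu_x(T).
\]
We average over $x$ and apply Lemma~\ref{lem.energy}.
\end{proof}

\section{Conclusion: discussion, limitations, and perspectives}\label{sec.concl}

We have shown that when rounding errors are made to act as a resampling of the trailing digits of the biases, the forward error of any network is a submodular function of its accumulation precisions. The optimal tradeoff is then obtained by thresholding, and it can be learned with a number of passes that depends only on the requested accuracy relative to $\Gamma$. Within the smoothed model, this solves the problem of learning a static configuration raised in~\cite{efmr}, and it accounts for the whole remainder of the network as envisaged in~\cite{lamp}.

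The results have the following limitations.
\begin{itemize}
\item Optimality holds on average over the networks that share their weights and leading bias digits. By Markov's inequality, all but a fraction $1/\lambda$ of them have mean square error at most $\lambda\Err(k)$. A trained network may be atypical, and a rule tuned to its trailing digits may do better, although Theorem~\ref{thm.hard} shows that such a rule is hard to find in general.
\item The results concern forward error. The computed and exact outputs have the same distribution under our models, so the analysis does not predict a loss of test accuracy.
\item The formula is for Algorithm~\ref{alg.infer}, and the comparisons with other methods are at equal levels, so they exclude the overhead \eqref{eq.overhead}. We have not tested an implementation.
\item The guarantee of Theorem~\ref{thm.main} is additive, and $\Gamma$ can be much larger than the optimal error. Against methods with feedback, the factor in Theorem~\ref{thm.feedback} is independent of the network size but large.
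\end{itemize}

Two directions seem worth pursuing.
\begin{itemize}
\item Section~\ref{sec.algo} uses only the resampling of digits. It therefore also applies to the storage precision of the parameters of any architecture, if their trailing digits are random and the discarded ones are replaced by fresh digits. Accumulation in convolution and attention layers requires a further idea, because their inner products do not each have their own bias.
\item It remains open whether the best method with feedback can be approximated efficiently within a small factor.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{als} B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA, 2020.
\bibitem{bm} Y. Blau and T. Michaeli. The perception-distortion tradeoff. CVPR, 2018.
\bibitem{lamp} S. Budzinskiy et al. LAMP: Look-ahead mixed-precision inference of large language models. arXiv:2601.21623, 2026.
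\bibitem{hawq} Z. Dong et al. HAWQ-V2: Hessian aware trace-weighted quantization of neural networks. NeurIPS, 2020.
\bibitem{dhs} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{efmr} E.-M. El Arar, S.-I. Filip, T. Mary, and E. Riccietti. Mixed precision accumulation for neural network inference guided by componentwise forward error analysis. arXiv:2503.15568, 2025.
\bibitem{fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.
\bibitem{hill} J. Hill. SaturQ: Saturation-aware mixed-precision quantization. arXiv:2607.12266, 2026.
\bibitem{scalebits} X. Li, T. Chou, J. Fromm, Z. Liu, Y. Pan, and C. Fragouli. ScaleBITS: Scalable bitwidth search for hardware-aligned mixed-precision LLMs. arXiv:2602.17698, 2026.
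\bibitem{lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{higgs} V. Malinovskii et al. HIGGS: Pushing the limits of large language model quantization via the linearity theorem. NAACL, 2025.
\bibitem{adapt} H. Menon et al. ADAPT: Algorithmic differentiation applied to floating-point precision tuning. SC, 2018.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{owen} G. Owen. Multilinear extensions of games. \emph{Management Sci.} 18, 1972.
\bibitem{parker} D. S. Parker. Monte Carlo arithmetic: exploiting randomness in floating-point arithmetic. Technical report, UCLA, 1997.
\bibitem{precimonious} C. Rubio-Gonz\'alez et al. Precimonious: Tuning assistant for floating-point precision. SC, 2013.
\bibitem{ss} O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171, 2010.
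\bibitem{schuchman} L. Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12, 1964.
\bibitem{sobol} I. M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. \emph{Math. Comput. Simulation} 55, 2001.
\bibitem{st} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{ziv} A. Ziv. Fast evaluation of elementary mathematical functions with correctly rounded last bit. \emph{ACM Trans. Math. Software} 17, 1991.
\end{thebibliography}

\end{document}
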